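\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{Apples and Oranges Revisited: A Short Proof for Learning Similarity Functions Across Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individual Fairness and Clustering both rely on a similarity function, which may be unknown for elements of different groups. \citet{TBLM} proved that it can be learned from samples and a small number of expert queries. Their analysis builds an auxiliary covering of each unknown distribution and bounds the queries through a Set Cover problem. We prove their main theorem for the same algorithm, with better constants, and without either construction. The error bound follows by conditioning on the test element, and the query bound by adding the masses of disjoint balls. As a by-product, we show that a one-pass variant makes an asymptotically optimal number of queries in every execution, with no assumption on the distributions.
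\end{abstract}

\section{Introduction}\label{sec:intro}

A similarity function assigns a non-negative score to each pair of elements, with small scores indicating elements that are alike. The Individual Fairness paradigm of \citet{Dwork2012} uses these scores to limit how differently two people may be treated, and a clustering algorithm uses them as distances. The scores are often easy to obtain inside one population and hard to obtain between two. For example, an employer may know how to compare two graduates of the same school system, yet need a specialist to compare graduates of different systems.

\citet{TBLM} formalized this situation. Their main algorithm samples every group, selects representatives among the samples, and consults an expert only on pairs of representatives. Their main theorem bounds both its error and its number of queries. Our goal is a direct proof of that theorem, and it rests on one observation for each bound.

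\textbf{Error:} The error is measured on a random test element. So we can fix that element first, and ask only whether a sample falls in the single ball around it.

\textbf{Queries:} The selected representatives are far apart. So the balls around them are disjoint, and few of these balls can have large probability.

\section{Preliminaries and Contribution}\label{sec:def}

We work in the model of \citet{TBLM}, and refer to their statements by the numbers in the arXiv version. There are $\gamma\ge2$ groups. Group $\ell\in[\gamma]$ has an unknown distribution $\D_\ell$ on a feature space $\mathcal I$ and a known metric $d_\ell$. Its members are the elements in the support of $\D_\ell$. Distinct groups $\ell,\ell'$ are compared by an unknown function $\sigma_{\ell,\ell'}\ge0$. For all members $x,x'$ of group $\ell$ and $y,y'$ of group $\ell'$, it satisfies:
\begin{enumerate}
\item \textbf{Property $\mathcal M_1$:} $\sigma_{\ell,\ell'}(x,y)\le d_\ell(x,x')+\sigma_{\ell,\ell'}(x',y)$.
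\item \textbf{Property $\mathcal M_2$:} $\sigma_{\ell,\ell'}(x,y)\le \sigma_{\ell,\ell'}(x,y')+d_{\ell'}(y',y)$.
\end{enumerate}
Applying one property after the other, and then exchanging the roles of $(x,y)$ and $(x',y')$, gives
\begin{equation}\label{eq:lip}
\big|\sigma_{\ell,\ell'}(x,y)-\sigma_{\ell,\ell'}(x',y')\big|\le d_\ell(x,x')+d_{\ell'}(y,y').
\end{equation}

\textbf{Goal of the Problem:} Given $\epsilon,\delta\in(0,1)$, the learner draws i.i.d.\ samples from each group, and may query an oracle for the value of $\sigma_{\ell,\ell'}$ on pairs of samples. It then outputs estimates $f_{\ell,\ell'}$. It should make few queries and, for a constant $C$, achieve a small value of
\[
\Err_{\ell,\ell'}(C\epsilon)\coloneqq\Pr\Big[\big|f_{\ell,\ell'}(x,y)-\sigma_{\ell,\ell'}(x,y)\big|>C\epsilon\Big].
\]
This probability is over the samples, any random choices of the learner, and fresh independent elements $x\sim\D_\ell$ and $y\sim\D_{\ell'}$. As usual, all functions and selection rules are taken to be measurable.

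\subsection{Outline and Discussion of Our Results}\label{sec:res}

The guarantees depend on how much of each distribution lies in sparsely populated regions.

\begin{definition}[\citealp{TBLM}]
Let $B_\ell(x)\coloneqq\{x':d_\ell(x,x')\le\epsilon\}$. A member $x$ of group $\ell$ is \emph{rare} if $\D_\ell(B_\ell(x))<\delta$, and \emph{dense} otherwise. We write $p_\ell=p_\ell(\epsilon,\delta)$ for the probability that $x\sim\D_\ell$ is rare.
\end{definition}

Every algorithm below draws $N\coloneqq\lceil\frac1\delta\ln\frac1{\delta^2}\rceil$ samples from each group, which is the original sample size rounded to an integer. The set of samples from group $\ell$ is $S_\ell$. We start with the simple algorithm of \citet{TBLM}, which queries all pairs of samples from different groups.

\begin{theorem}\label{thm:simple}
For all $\epsilon,\delta\in(0,1)$, the simple algorithm makes at most $\gamma(\gamma-1)N^2$ queries, and $\Err_{\ell,\ell'}(2\epsilon)\le2\delta^2+p_\ell+p_{\ell'}$ for all $\ell\ne\ell'$.
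\end{theorem}

This gives their Theorem 2.1, whose proof obtains accuracy $6\epsilon$ and failure probability $2\delta+p_\ell+p_{\ell'}$. The main theorem concerns their query-minimizing algorithm, which we recall in Section~\ref{sec:main}. It has a radius parameter $\rho$, equal to $8$ in their analysis and to $2$ in their experiments.

\begin{theorem}[Main Theorem]\label{thm:main}
For all $\epsilon,\delta\in(0,1)$ and $\rho\ge2$, the query-minimizing algorithm satisfies
\[
\Err_{\ell,\ell'}\big((4\rho+2)\epsilon\big)\le2\delta^2+p_\ell+p_{\ell'}\qquad\text{for all }\ell\ne\ell'.
\]
It makes at most $\sum_{\ell}\big(Q_\ell\sum_{\ell'\ne\ell}Q_{\ell'}\big)$ queries, where $Q_\ell\le N$ and $\E[Q_\ell]\le\frac1\delta+p_\ell N$ for every $\ell$.
\end{theorem}

With $\rho=8$, this is their Theorem 2.4 at full strength. The algorithm, the sample size and the query bound are unchanged. The accuracy improves from the $38\epsilon$ of their proof to $34\epsilon$, and the term $2\delta$ in the failure probability improves to $2\delta^2$.

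The remaining two results are supplements, and the proof of the main theorem uses neither. The first removes the dependence of the queries on $p_\ell$ by capping the number of representatives.

\begin{theorem}\label{thm:cap}
For all $\epsilon,\delta\in(0,1)$, the capped algorithm of Section~\ref{sec:cap} has $\Err_{\ell,\ell'}(6\epsilon)\le2\delta^2+3p_\ell+3p_{\ell'}$ for all $\ell\neq\ell'$. It obeys the query bounds of Theorem~\ref{thm:main}, and in addition $Q_\ell\le\lceil2/\delta\rceil$ always.
\end{theorem}

In words, $O(\gamma^2/\delta^2)$ queries suffice in every execution and on every instance. Corollary 4.8 of \citet{TBLM} reaches this order in expectation, when all $p_\ell$ are negligible. For completeness, we also prove explicit forms of their two lower bounds (their Theorems 2.3 and 2.5).

\begin{theorem}\label{thm:lower}
Let $\epsilon,\delta\in(0,1)$ and $C\ge1$.
\begin{enumerate}
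\item For every algorithm with a finite sample budget, there is an instance with all $p_\ell=1$ on which $\Err_{\ell,\ell'}(C\epsilon)\ge\frac14$ for some $\ell\ne\ell'$.
\item Suppose an algorithm has $\Err_{\ell,\ell'}(C\epsilon)\le\frac14$ for all $\ell\ne\ell'$ on every instance with all $p_\ell=0$. Then on some such instance it makes $\Omega(\gamma^2/\delta^2)$ queries in expectation.
\end{enumerate}
\end{theorem}

\section{Related Work}\label{sec:rel}

The closest work is \citet{TBLM}, which contains the only earlier proof of the main theorem that we know. That proof first runs a marking process on the support of $\D_\ell$, producing auxiliary centers and an assignment of all dense elements to them. A union bound over the centers then controls the error (their Theorem 4.2). For the queries, it defines a Set Cover instance on the sample (Definition 4.4), bounds the number of representatives by its optimum (Lemma 4.5), and builds a feasible cover from the auxiliary centers (Lemma 4.6). We need none of these five steps. We do keep their observation that at most $1/\delta$ disjoint balls can have mass at least $\delta$, but we apply it to the algorithm's own output. Earlier, \citet{Ilvento} used essentially the same notion of density, together with random representatives, to learn a single fairness metric from an expert.

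Conditioning on the test element is a classical step in the analysis of nearest neighbor rules \citep{CoverHart}. The probability that we bound with it is known as the expected missing mass in a metric space \citep{BK,Maurer}, and \citet[Section 3.2]{Maurer} notes that the missing mass controls the error of encoding a point by a net of the sample. Thus the tools in our main proof are standard. The contribution is to show that they suffice on their own.

Finally, the original selection of representatives is modeled on \citet{HS}. The capped variant is the leader algorithm of \citet{Hartigan}, stopped early. The idea behind its analysis is that a random uncovered point is unlikely to be an outlier while many points remain uncovered. This idea comes from work on $k$-center with outliers \citep{BVX,DYW}.

\section{Theoretical Results}\label{sec:proofs}

Sections~\ref{sec:simple} and~\ref{sec:main} prove the main theorem, and Section~\ref{sec:cap} proves the supplements. We write $d_\ell(x,A)\coloneqq\min_{a\in A}d_\ell(x,a)$ for a finite set $A$, with $d_\ell(x,\emptyset)=\infty$.

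\subsection{The Simple Learning Algorithm}\label{sec:simple}

Let $\pi(x)$ be a sample nearest to $x$ in the group of $x$. The simple algorithm queries all pairs in $S_\ell\times S_{\ell'}$ for all $\ell\neq\ell'$, and predicts $f_{\ell,\ell'}(x,y)\coloneqq\sigma_{\ell,\ell'}(\pi(x),\pi(y))$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:simple}}]
The query count is immediate. For the error, condition on $x$, which is independent of the samples. If $x$ is dense, then all $N$ samples miss $B_\ell(x)$ with probability at most $(1-\delta)^N\le e^{-\delta N}\le\delta^2$. Since $x$ is rare with probability $p_\ell$,
\begin{equation}\label{eq:miss}
\Pr\big[d_\ell(x,S_\ell)>\epsilon\big]\le p_\ell+\delta^2.
\end{equation}
The same bound holds for $y$, with $\ell'$ in place of $\ell$. When both $x$ and $y$ are within $\epsilon$ of their nearest samples, \eqref{eq:lip} bounds the error by $2\epsilon$.
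\end{proof}

\subsection{Optimizing the Number of Expert Queries}\label{sec:main}

The query-minimizing algorithm runs Algorithm~\ref{alg:rep} on each group, obtaining representatives $R_\ell\subseteq S_\ell$ and a map $r_\ell:S_\ell\to R_\ell$. It queries all pairs in $R_\ell\times R_{\ell'}$ for all $\ell\ne\ell'$, and predicts
\[
f_{\ell,\ell'}(x,y)\coloneqq\sigma_{\ell,\ell'}\big(r_\ell(\pi(x)),\,r_{\ell'}(\pi(y))\big).
\]

\begin{algorithm}[ht]
\caption{Selecting the representatives of group $\ell$ \citep{TBLM}}\label{alg:rep}
\begin{algorithmic}[1]
\STATE $H_s\gets\{s'\in S_\ell:d_\ell(s,s')\le\rho\epsilon\}$ for all $s\in S_\ell$; \ $U\gets S_\ell$; \ $R_\ell\gets\emptyset$.
\WHILE{$U\ne\emptyset$}
\STATE Pick any $z\in U$ and add it to $R_\ell$.
\STATE For each $s\in U$ with $H_s\cap H_z\ne\emptyset$ (including $z$), set $r_\ell(s)\gets z$ and remove $s$ from $U$.
\ENDWHILE
\end{algorithmic}
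\end{algorithm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Error.} Every sample $s$ is within $2\rho\epsilon$ of $r_\ell(s)$, because $H_s$ and $H_{r_\ell(s)}$ share a point. By \eqref{eq:miss}, except with probability at most $2\delta^2+p_\ell+p_{\ell'}$, both $x$ and $y$ are within $\epsilon$ of their nearest samples. Each is then within $(2\rho+1)\epsilon$ of the representative that replaces it, and \eqref{eq:lip} bounds the error by $(4\rho+2)\epsilon$.

\emph{Queries.} Put $Q_\ell\coloneqq|R_\ell|\le N$, so that there are $\sum_\ell Q_\ell\sum_{\ell'\ne\ell}Q_{\ell'}$ queries. Once $z$ is picked, no $s\in H_z$ stays in $U$, because $s\in H_s\cap H_z$. Hence distinct representatives are more than $\rho\epsilon\ge2\epsilon$ apart, and the balls $B_\ell(z)$ for $z\in R_\ell$ are disjoint. The ball of a dense representative has mass at least $\delta$, so at most $1/\delta$ representatives are dense. All the others are rare samples, which gives
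\begin{equation}\label{eq:count}
Q_\ell\le\frac1\delta+\#\{\text{rare draws among the $N$ draws from }\D_\ell\}.
\end{equation}
The last term has expectation $p_\ell N$.
\end{proof}

\begin{remark}
The original proof passes through the event that all dense elements have a nearby sample simultaneously. The theorem does not ask for this. Avoiding it also saves samples: with only $\lceil\frac1\delta\ln\frac1\delta\rceil$ draws per group, the proof above gives the original failure probability $2\delta+p_\ell+p_{\ell'}$.
\end{remark}

\subsection{Capping the Number of Expert Queries}\label{sec:cap}

Let $K\coloneqq\lceil2/\delta\rceil$. For each group, the capped algorithm starts with $R_\ell=\emptyset$ and scans the samples $s_1,\dots,s_N$ in the order in which they were drawn. It accepts $s_i$ into $R_\ell$ if, at that moment, $|R_\ell|<K$ and $d_\ell(s_i,R_\ell)>2\epsilon$. It then queries all pairs of representatives from different groups, and predicts the value of $\sigma_{\ell,\ell'}$ on the representatives nearest to $x$ and $y$.

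\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cap}}]
Fix a group, omit its index, and let $R$ be its final set of representatives. Clearly $Q\coloneqq|R|\le\min\{N,K\}$. The representatives are more than $2\epsilon$ apart, so as before at most $1/\delta$ of them are dense and \eqref{eq:count} holds. This proves the query bounds.

Let $V\coloneqq\{x:d(x,R)>2\epsilon\}$ if $Q=K$, and $V\coloneqq\emptyset$ otherwise. When $Q<K$, every sample is within $2\epsilon$ of $R$. So in both cases $d(x,R)>3\epsilon$ implies $d(x,S)>\epsilon$ or $x\in V$, and \eqref{eq:miss} gives
\[
\Pr[d(x,R)>3\epsilon]\le p+\delta^2+\E[\D(V)].
\]

Let $U_i$ be the set of elements that would be accepted at step $i$. It depends only on $s_1,\dots,s_{i-1}$, so $\sum_i\E[\D(U_i)]=\E[Q]\le K$. If $Q=K$, then at least $K-1/\delta\ge K/2$ steps accept a rare sample, and $V\subseteq U_i$ at each of these steps. If $Q<K$, then $\D(V)=0$. Either way,
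\[
\frac K2\,\D(V)\le\sum_{i=1}^N\D(U_i)\,\mathbf 1[s_i\text{ is rare}].
\]
Since $s_i$ is independent of $U_i$, the right side has expectation at most $pK$. Thus $\E[\D(V)]\le2p$ and $\Pr[d(x,R)>3\epsilon]\le3p+\delta^2$. Applying this to both groups and using \eqref{eq:lip} completes the proof.
\end{proof}

We end with the lower bounds. Following \citet{TBLM}, we place independent random similarities on equidistant points. Here the similarities take two values, and all $\gamma$ groups are used.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let each $\D_\ell$ be uniform on $m$ points at mutual distance $L\coloneqq3C\epsilon$. For all $\ell<\ell'$ and all members $x$ of group $\ell$ and $y$ of group $\ell'$, choose $\sigma_{\ell,\ell'}(x,y)=\sigma_{\ell',\ell}(y,x)\in\{0,L\}$ by an independent fair coin. There are $T\coloneqq\binom\gamma2m^2$ coins. Properties $\mathcal M_1$ and $\mathcal M_2$ hold because any two similarity values differ by at most $L$.

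Given everything that the algorithm has seen, each unqueried coin is still fair. Moreover, no estimate is within $C\epsilon$ of both $0$ and $L$. So if the expected number of queried coins is $q$, the average of $\Err_{\ell,\ell'}(C\epsilon)$ over the coins and over the pairs $\ell<\ell'$ is at least $\frac12(1-q/T)$.

For the first claim, a budget of $n$ samples in total forces $q\le n^2$. Choose $m>1/\delta$ with $T\ge2n^2$. Then all $p_\ell=1$ and the average is at least $\frac14$, so some outcome of the coins and some pair of groups have error at least $\frac14$. For the second claim, choose $m=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Then all $p_\ell=0$, so the average is at most $\frac14$. This forces $q\ge T/2=\Omega(\gamma^2/\delta^2)$, and on some outcome of the coins the expected number of queries is at least $q$.
\end{proof}

\section{Conclusion and Future Work}

The main theorem of \citet{TBLM} follows from two elementary facts: a fixed ball of mass at least $\delta$ is seldom missed by the sample, and at most $1/\delta$ such balls can be disjoint. The same facts lead to an algorithm whose number of queries is asymptotically optimal in every execution. That algorithm pays a factor of $3$ in front of $p_\ell$ in its error bound, and we leave open the best trade-off between this factor and the number of representatives.

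\end{document}
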